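# FIRST-ORDER EXPANSIONS AND HÖLDER RATES OF A SMOOTHING APPROACH FOR MATHEMATICAL PROGRAMS WITH SYMMETRIC CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing problem $P_\varepsilon$ of a mathematical program with symmetric cone complementarity constraints (SCMPCC). For $C^2$ data, under compactness and SCMPCC-LICQ, Zhang, Zhang and Wu proved that its feasible set and optimal value converge at rate $O(|\varepsilon|)$ and that its solution mapping is outer semicontinuous. Under the same assumptions we determine both first-order terms. The coefficient for the optimal value is the least fidelity of the biactive multipliers over the solution set, and solutions of $P_\varepsilon$ accumulate only where it is attained. If the objective also has growth of order $p\ge2$, the solutions approach the solution set with Hölder exponent $4/(4p-1)$, in place of the known $1/p$. The exponent improves to $2/(2p-1)$ under a rank condition that always holds for products of half-lines and second-order cones, and to $\min\{4/(3p),1/(p-1)\}$ for finite solution sets. The last two exponents are best possible.

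*Key words and phrases.* Symmetric cone complementarity constraints, smoothing, fidelity, optimal value function, rate of convergence.

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with unit $e$ and cone of squares $\mathcal K$. We are concerned with the problem

$$\text{(SCMPCC)}\qquad\begin{aligned}\min_{z\in\mathbb R^n}\ & f(z)\\ \text{s.t. }\ & g(z)\le0,\quad h(z)=0,\\ & G(z)\in\mathcal K,\quad H(z)\in\mathcal K,\quad\langle G(z),H(z)\rangle=0,\end{aligned}$$

whose data are twice continuously differentiable. The nonnegative orthant, the second-order cones and the semidefinite cone give the classes MPCC, SOCMPCC and SDCMPCC. The smoothing problem is

$$(P_\varepsilon)\qquad\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)+H(z)=\sqrt{(G(z)-H(z))^2+\varepsilon^2e}.$$

Write $\mathcal F_\varepsilon$, $\kappa(\varepsilon)$ and $S(\varepsilon)$ for its feasible set, optimal value and set of global solutions. Problem $P_0$ is SCMPCC. For MPCC the last constraint says that $G_i,H_i\ge0$ and $G_iH_i=t$, with $t=\varepsilon^2/4$.

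For MPCC, Bouza and Still [3] obtained the rate $O(\sqrt t)$ for the feasible sets and, under generic assumptions, for the solutions. Ralph and Wright [11] obtained $O(t^{1/4})$ for the solutions under MPCC-LICQ and a second-order sufficient condition. The example $\min\{x+y^2: 0\le x\perp y\ge0\}$, familiar from this literature, has rate $t^{1/3}$. Related recent work treats the Scholtes regularization [9] and augmented Lagrangian methods for SDCMPCC [8].

For symmetric cones, Yan and Fukushima [13] proved convergence of a smoothing method to C-stationary points. The closest work to ours is that of Zhang, Zhang and Wu [14, Theorems 4.5 and 4.9]. Under compactness and SCMPCC-LICQ they showed that

$$\mathbb H(\mathcal F_\varepsilon,\mathcal F_0)=O(|\varepsilon|),\qquad\kappa(\varepsilon)-\kappa(0)=O(|\varepsilon|),\qquad\limsup_{\varepsilon\to0}S(\varepsilon)\subseteq S(0),$$

where $\mathbb H$ is the Pompeiu–Hausdorff distance. If $f$ grows with order $p$ away from $S(0)$, these estimates place $S(\varepsilon)$ within $O(|\varepsilon|^{1/p})$ of $S(0)$. For $p=2$ this is the exponent of [11].

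These results leave open what the leading terms are, which solutions the smoothing selects, and how fast it reaches them. Under the assumptions of [14] we prove that

$$\mathbb H(\mathcal F_\varepsilon,\mathcal F_0)=\varrho|\varepsilon|+o(|\varepsilon|),\qquad\kappa(\varepsilon)=\kappa(0)+|\varepsilon|\min_{S(0)}\omega+o(|\varepsilon|),$$

and that solutions of $P_\varepsilon$ accumulate only at minimizers of $\omega$ as $0\ne\varepsilon\to0$ (Theorems 4.2 and 4.4). The constant $\varrho$ comes from the linearized constraints, and $\omega$ is an explicit function of the biactive multipliers. No uniqueness, strict complementarity or second-order condition is needed.

If in addition growth of order $p\ge2$ holds, then $S(\varepsilon)$ lies within $O(|\varepsilon|^\theta)$ of $S(0)$, with $\theta$ as follows (Theorem 4.6).

| Further hypothesis | $\theta$ | Best possible? |
|---|---|---|
| none | $4/(4p-1)$ | not settled here |
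| rank condition (R), automatic for MPCC and SOCMPCC | $2/(2p-1)$ | yes |
| $S(0)$ finite | $\min\{4/(3p),\,1/(p-1)\}$ | yes |

In particular, for MPCC under these assumptions with $p=2$, the bound $O(t^{1/4})$ becomes $O(t^{1/3})$, and the solutions need not be isolated.

Section 2 collects facts on Jordan algebras and proves the inequalities we need for the fidelity. Section 3 derives local coordinates from SCMPCC-LICQ. Section 4 contains the convergence theorems and the examples showing sharpness.

Throughout, $\tau:=|\varepsilon|/2$, $d(z,S)$ is the distance from $z$ to $S$, and $\mathcal J$ denotes the Jacobian. We write $x\succeq y$ for $x-y\in\mathcal K$ and $x\succ0$ for $x\in\operatorname{int}\mathcal K$. The constant $C$ may change from line to line.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

Let $r$ be the rank of $\mathbb V$. Put $L(k)x=k\circ x$ and $Q(k)=2L(k)^2-L(k^2)$. A Jordan frame $\{c_i\}$ gives the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$, and $x_{ij}=x_{ji}$ denotes a component of $x$. The components of $x$ in the simple ideals $\mathbb V^j$ of $\mathbb V$ are written $x^j$. We use the following facts from [5].

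**(J1)** If $k=\sum k_ic_i$, then $L(k)$ and $Q(k)$ act on $\mathbb V_{ij}$ as multiplication by $(k_i+k_j)/2$ and $k_ik_j$. For an idempotent $c$, the operator $Q(c)$ is the orthogonal projection onto a subalgebra $\mathbb V(c)$ with unit $c$. If $a\succeq0$ and $\langle a,c\rangle=0$, then $a\in\mathbb V(e-c)$.

**(J2)** The operator $Q(k)$ is self-adjoint and maps $\mathcal K$ into $\mathcal K$, and $Q(Q(k)s)=Q(k)Q(s)Q(k)$. For $k,s\succ0$, it preserves ranks on $\mathcal K$, and $(Q(k)s)^{-1}=Q(k^{-1})s^{-1}$. The derivative of $s\mapsto s^{-1}$ is $-Q(s^{-1})$.

**(J3)** Each commutator $[L(x),L(y)]$ is a derivation. Its exponential is therefore an automorphism, and it preserves each simple ideal.

If $w=\sum\lambda_ic_i$ and $w'=\sum\lambda_j'c_j'$, the Löwner operator of a scalar function $\zeta$ satisfies

$$\|\zeta(w)-\zeta(w')\|^2=\sum_{i,j}(\zeta(\lambda_i)-\zeta(\lambda'_j))^2\langle c_i,c_j'\rangle.$$

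Since $\langle c_i,c'_j\rangle\ge0$, it inherits any Lipschitz constant of $\zeta$.

Define

$$\Omega_\tau(\mathbb V)=\{(x,y):x+y=\sqrt{(x-y)^2+4\tau^2e}\}.$$

These are the pairs with a common Jordan frame and nonnegative eigenvalues satisfying $x_iy_i=\tau^2$. Thus $\Omega_\tau=\{(\tau s,\tau s^{-1}):s\succ0\}$ for $\tau>0$. Also $\Omega_0=\{(x,y)\in\mathcal K^2:\langle x,y\rangle=0\}$ by [7, Proposition 6]. Varying $\tau$ with $x-y$ fixed shows that

$$\mathbb H(\Omega_\tau,\Omega_{\tau'})\le C|\tau-\tau'|.\tag{1}$$

### 2.2. The fidelity of two elements of the cone

**Definition 2.1.** For $a,b\succeq0$, let $\operatorname{Fid}(a,b)=\langle e,(Q(a^{1/2})b)^{1/2}\rangle$.

This function is continuous and additive over the simple ideals. It can be computed in any subalgebra $\mathbb V(c)$ containing $a$ and $b$. For matrices it is the fidelity of quantum information theory, and (2) below is a form of Alberti's formula [1]; see also [12]. The minimizer in (2) is the scaling point of Nesterov and Todd [10].

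**Lemma 2.2.** *Let $a,b\succeq0$.*

*(a) We have*
$$2\operatorname{Fid}(a,b)=\inf_{s\succ0}\{\langle a,s\rangle+\langle b,s^{-1}\rangle\}.\tag{2}$$
*Hence $\operatorname{Fid}$ is symmetric and monotone in each argument, and $\operatorname{Fid}(Q(k)a,b)=\operatorname{Fid}(a,Q(k)b)$ for $k\succeq0$. If $a,b\succ0$, the infimum is attained at a point $s$ with $b=Q(s)a$ and $\langle a,s\rangle=\operatorname{Fid}(a,b)$.*

*(b) For $d\succeq0$, $\operatorname{Fid}(a,b+d)\le\operatorname{Fid}(a,b)+C\langle a,d\rangle^{1/2}$, where $C$ depends only on $\mathbb V$.*

*(c) For $\delta>0$, the minimizer $s_\delta$ for the pair $(a+\delta e,b+\delta e)$ satisfies*
$$\langle a,s_\delta\rangle+\langle b,s_\delta^{-1}\rangle\le2\operatorname{Fid}(a,b)+C\sqrt\delta,\qquad\|s_\delta\|+\|s_\delta^{-1}\|\le C/\sqrt\delta,$$
*uniformly for bounded $a,b,\delta$.*

*Proof.* (a) Let $a,b\succ0$ and $m=(Q(a^{1/2})b)^{1/2}$. The substitution $s=Q(a^{-1/2})\tilde s$ turns the objective in (2) into
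$$\langle e,\tilde s\rangle+\langle m^2,\tilde s^{-1}\rangle=2\langle e,m\rangle+\langle\tilde s^{-1},(\tilde s-m)^2\rangle,$$
which is least at $\tilde s=m$. The first-order condition is $b=Q(s)a$, and it makes the two terms in (2) equal. For singular $a$ or $b$, apply this to $(a+\delta e,b+\delta e)$ and take the infimum over $\delta>0$. The identity involving $k$ follows by substitution for $k\succ0$, and then by continuity.

(b) The element $Q(a^{1/2})d\in\mathcal K$ has inner product $\langle a,d\rangle$ with $e$, so it is $\preceq C\langle a,d\rangle e$. Now use the monotonicity of $\operatorname{Fid}(e,\cdot)$ and the inequality $\sqrt{\lambda+t}\le\sqrt\lambda+\sqrt t$.

(c) Two applications of (b) give
$$\langle a,s_\delta\rangle+\langle b,s_\delta^{-1}\rangle+\delta\langle e,s_\delta+s_\delta^{-1}\rangle\le2\operatorname{Fid}(a,b)+C\sqrt\delta.$$
Both claims follow from this and (2). ∎

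The multipliers of $P_\varepsilon$ will satisfy a relation $B=Q(s)A$, but they need not lie in $\mathcal K$, and $s$ may be unbounded. The next lemma allows for both difficulties. Its first step resembles the measurement argument used for fidelity bounds in [6].

**Lemma 2.3.** *Let $a,b\succeq0$, $s\succ0$ and $\delta>0$. Suppose that $B=Q(s)A$, $A\succeq a-\delta e$ and $B\succeq b-\delta e$. Then:*

*(a) $\langle A,s\rangle\ge\operatorname{Fid}(a,b)-C\sqrt\delta$, where $C$ depends only on $\mathbb V$ and a bound for $\|a\|,\|b\|,\delta$;*

*(b) $\langle A,s\rangle\ge\operatorname{Fid}(a,b)-C_{a,b}\,\delta$, where $C_{a,b}$ depends only on $\mathbb V,a,b$.*

*Proof.* We first show that
$$s'\succ0,\quad A'\preceq A,\quad Q(s')A'\preceq B\quad\Longrightarrow\quad\langle A',s'\rangle\le\langle A,s\rangle.\tag{3}$$
Apply $Q(s^{1/2})$ to $A,A'$ and $Q(s^{-1/2})$ to $B,s,s'$. By (J2) this reduces (3) to the case $s=e$, $A=B$. Write $s'=\sum s_ic_i$ and $t_i=s_i\langle A',c_i\rangle$. The hypotheses give $t_i/s_i\le\langle A,c_i\rangle$ and $s_it_i\le\langle A,c_i\rangle$. Whatever its sign, $t_i$ lies between $t_i/s_i$ and $s_it_i$. Hence $t_i\le\langle A,c_i\rangle$, and summation proves (3).

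(a) Take $s'=s_\delta$. By Lemma 2.2(c) there is $0<t\le C\sqrt\delta$ with $ts'\succeq2\delta e$ and $ts'^{-1}\succeq2\delta e$. Then (3) applies to $A'=a+\delta e-ts'^{-1}$, since $Q(s')A'=b+\delta e-ts'$. Finally, $\langle A',s'\rangle\ge\operatorname{Fid}(a,b)-t\|e\|^2$.

(b) Consider the compact set of pairs $0\preceq a_0\preceq a$, $0\preceq b_0\preceq b$ with $\operatorname{Fid}(a_0,b_0)=\operatorname{Fid}(a,b)$. Choose one that minimizes $\langle e,a_0+b_0\rangle$. Let $n_a,n_b$ be the spectral idempotents of $a_0,b_0$ for the eigenvalue zero.

We claim that $a_0+n_b\succ0$. Otherwise some nonzero $d\succeq0$ is orthogonal to $a_0$ and $n_b$. By (J1), $b_0-td\succeq0$ for small $t>0$. By Lemma 2.2(b), replacing $b_0$ with $b_0-td$ preserves the fidelity, contrary to minimality. Likewise $b_0+n_a\succ0$.

Put $k=(a_0+n_b)^{-1/2}$ and $c=Q(k)a_0$, so that $e-c=Q(k)n_b$. The ranks of $c$ and $e-c$ add up to at least $r$, so $\operatorname{rank}a_0\ge\operatorname{rank}b_0$. By symmetry these ranks are equal. The ranks of $c$ and $e-c$ thus add up to exactly $r$, so $c$ is an idempotent.

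The element $b'=Q(k^{-1})b_0$ is orthogonal to $e-c$ and has the rank of $c$. Therefore $s':=Q(k)(\sqrt{b'}+e-c)\succ0$, and
$$Q(s')a_0=b_0,\qquad\langle a_0,s'\rangle=\operatorname{Fid}(c,b')=\operatorname{Fid}(a,b).$$
Choose $t$ with $ts'\succeq e$ and $ts'^{-1}\succeq e$, and apply (3) to $A'=a_0-t\delta s'^{-1}$. ∎

## 3. SCMPCC-LICQ and the biactive multipliers

Fix $\bar z\in\mathcal F_0$ and let $\bar w=G(\bar z)-H(\bar z)=\sum\lambda_i\bar c_i$. Put
$$\beta=\{i:\lambda_i=0\},\quad\bar c=\sum_{i\in\beta}\bar c_i,\quad\mathbb U=\mathbb V(\bar c),\quad P=Q(\bar c),\quad I=\{i:g_i(\bar z)=0\}.$$
Strict complementarity at $\bar z$ means $\beta=\emptyset$. For $(i,j)\notin\beta\times\beta$ let $\nu_{ij}=(\lambda_i+\lambda_j)/(|\lambda_i|+|\lambda_j|)$, and define $\mathcal E:\mathbb V^2\to\mathbb U^\perp$ by
$$\mathcal E(\xi,\eta)_{ij}=(1-\nu_{ij})\xi_{ij}+(1+\nu_{ij})\eta_{ij}.$$
In this section the Jacobians of the data are evaluated at $\bar z$.

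**Definition 3.1.** SCMPCC-LICQ holds at $\bar z$ if the map
$$\mathcal Ad=\big(P\mathcal JGd,\ P\mathcal JHd,\ -\mathcal Jg_Id,\ \mathcal Jhd,\ \mathcal E(\mathcal JGd,\mathcal JHd)\big)$$
is surjective, its first two components being regarded as elements of $\mathbb U$.

This is the primal form of [14, Definition 3.3]. The multiplier pairs $(\sigma^G,\sigma^H)$ admitted there are those with $(1+\nu_{ij})\sigma^G_{ij}=(1-\nu_{ij})\sigma^H_{ij}$ outside $\beta\times\beta$. They form the direct sum of $\mathbb U^2$ and the range of the injective map $\mathcal E^*$. The condition in [14] therefore says that $\mathcal A^*$ is injective.

The linearized feasible set is
$$T_\varepsilon(\bar z)=\{d:\ \mathcal Jg_Id\le0,\ \mathcal Jhd=0,\ \mathcal E(\mathcal JGd,\mathcal JHd)=0,\ (P\mathcal JGd,P\mathcal JHd)\in\Omega_\tau(\mathbb U)\}.$$
The next lemma adapts the reduction of cone constraints in [2, Section 3.4.4] to the whole family $\mathcal F_\varepsilon$.

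**Lemma 3.2.** *Let SCMPCC-LICQ hold at $\bar z$, and put $M_\tau=\Omega_\tau(\mathbb U)\times\mathbb R_+^{|I|}\times\mathbb R^l$ with $l=\dim\ker\mathcal A$. There are open balls $N$ about $\bar z$ and $N'$ about $0$, and maps $\pi(z)$ and $\psi(u,\mu)$ with bounded continuous derivatives up to order two, such that $\pi(\bar z)=0$, $\psi(0,0)=\bar z$, and the following hold for small $|\varepsilon|$.*

*(a) $\psi(M_\tau\cap N',\tau^2)\subseteq\mathcal F_\varepsilon$. If $z\in\mathcal F_\varepsilon\cap N$, then $\pi(z)\in M_\tau\cap N'$ and $z=\psi(\pi(z),\tau^2)$.*

*(b) The map $\Psi=\mathcal J_u\psi(0,0)$ is injective, and $T_\varepsilon(\bar z)=\Psi M_\tau$.*

*(c) If $z\in\mathcal F_0\cap N$ and $\pi(z)=(x,y,v)$, then $\operatorname{rank}G^j(z)=\operatorname{rank}G^j(\bar z)+\operatorname{rank}x^j$ for every $j$. The same holds for $H$ and $y$.*

*Proof.* Let $\mathbb W=\bigoplus_{i\in\beta,j\notin\beta}\mathbb V_{ij}$, and put $D_\xi=[L(\xi),L(\bar c)]$ for $\xi\in\mathbb W$. If $k=\sum_{j\notin\beta}k_j\bar c_j$, then (J1) gives
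$$D_\xi k\in\mathbb W,\qquad(D_\xi k)_{ij}=-\tfrac14k_j\xi_{ij}\quad(i\in\beta,\ j\notin\beta).\tag{4}$$
Hence $(\xi,w')\mapsto\exp(D_\xi)w'$ is a local diffeomorphism from $\mathbb W\times\mathbb W^\perp$ to $\mathbb V$ at $(0,\bar w)$.

For $w=G(z)-H(z)$ we thus obtain automorphisms $R(z)=\exp(-D_{\xi(z)})$, of class $C^2$ in $z$ and equal to the identity at $\bar z$, such that
$$R(z)w=w_1+w_0,\qquad w_1\in\mathbb U,\quad w_0\in\mathbb V(e-\bar c).$$
Define $X=PRG$, $Y=PRH$ and
$$E(z,\mu)=(\mathrm{Id}-P)R(G+H)-\sqrt{w_0^2+4\mu(e-\bar c)}.$$
Since $\bar w$ is invertible in $\mathbb V(e-\bar c)$, the map $E$ is $C^2$ near $(\bar z,0)$. Applying $R$ to the equation that defines $\Omega_\tau$ shows that
$$(G,H)\in\Omega_\tau(\mathbb V)\iff E(z,\tau^2)=0\ \text{ and }\ (X,Y)\in\Omega_\tau(\mathbb U).$$

Let a dot denote a derivative in $z$ at $(\bar z,0)$. By (4), $\dot X=P\dot G$ and $\dot Y=P\dot H$. Also $G(\bar z)+H(\bar z)=|\bar w|$ and $\dot R|\bar w|\in\mathbb W$. For $i\in\beta$ and $j\notin\beta$, (4) gives $\dot w_{ij}=-\lambda_j\dot\xi_{ij}/4$, so $(\dot R|\bar w|)_{ij}=-\nu_{ij}\dot w_{ij}$. For $i,j\notin\beta$, the derivative of $\sqrt{w_0^2}$ has component $\nu_{ij}\dot w_{ij}$ by (J1). Thus $\dot E=\mathcal E(\dot G,\dot H)$.

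Choose a linear map $\Gamma:\mathbb R^n\to\mathbb R^l$ such that $(\mathcal A,\Gamma)$ is invertible, and set $\pi=(X,Y,-g_I,\Gamma(z-\bar z))$. The implicit function theorem solves the system $\pi(z)=u$, $h(z)=0$, $E(z,\mu)=0$ as $z=\psi(u,\mu)$. This gives (a), and differentiating the system gives (b).

For $z\in\mathcal F_0\cap N$, the element $RG$ is the sum of the positive parts of $w_1$ and $w_0$. The first is $x$. The second has the rank of $G(\bar z)$ in each simple ideal, by continuity of eigenvalues. The same argument applies to $H$, which proves (c). ∎

Write $\varphi=f\circ\psi$. If $\bar z\in S(0)$, then $0$ is a local minimizer of $\varphi(\cdot,0)$ on the cone $M_0$. Hence the first two components $\bar a,\bar b\in\mathbb U$ of $\nabla_u\varphi(0,0)$ lie in $\mathcal K$, and the component in $\mathbb R^l$ vanishes. It follows that $\nabla f(\bar z)$ has a unique preimage under $\mathcal A^*$, whose first two components are $\bar a,\bar b$. In the multiplier notation of [14], $\bar a=-\sigma^G_{\beta\beta}$ and $\bar b=-\sigma^H_{\beta\beta}$. Their signs express strong stationarity; compare [4].

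**Definition 3.3.** If SCMPCC-LICQ holds at $\bar z\in S(0)$, put $\omega(\bar z)=\operatorname{Fid}(\bar a,\bar b)$. In particular $\omega(\bar z)=0$ when $\beta=\emptyset$.

**Example 1.** For MPCC, $\omega=\sum_{i\in\beta}\sqrt{\sigma_i^G\sigma_i^H}$. For SDCMPCC, $\omega=\operatorname{tr}(\bar a^{1/2}\bar b\,\bar a^{1/2})^{1/2}$. For one second-order cone with the standard inner product and $G(\bar z)=H(\bar z)=0$,
$$\omega^2=\tfrac12\big(\bar a^T\bar b+\sqrt{\det\bar a\,\det\bar b}\,\big),\qquad\text{where }\det x=x_1^2-\|x_2\|^2.$$

## 4. Smoothing approximation approach

The following hypotheses, which are those of [14, Theorems 4.5 and 4.9], are in force in Sections 4.1–4.3.

**Assumption 4.1.** The sets $\mathcal F_\varepsilon$ lie in a fixed compact set, $\mathcal F_0\ne\emptyset$, and SCMPCC-LICQ holds at every point of $\mathcal F_0$.

By compactness and continuity, every neighborhood of $\mathcal F_0$ contains $\mathcal F_\varepsilon$ for small $|\varepsilon|$.

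### 4.1. Exact convergence rate of $\mathcal F_\varepsilon$

**Theorem 4.2.** *Under Assumption 4.1, the mapping $\varepsilon\mapsto\mathcal F_\varepsilon$ is Lipschitz continuous near $0$ with respect to $\mathbb H$, and*
$$\lim_{\varepsilon\to0}\frac{\mathbb H(\mathcal F_\varepsilon,\mathcal F_0)}{|\varepsilon|}=\varrho:=\sup_{z\in\mathcal F_0}\mathbb H(T_1(z),T_0(z))<\infty.$$
*Moreover, $\varrho=0$ if and only if strict complementarity holds throughout $\mathcal F_0$. In that case $\mathbb H(\mathcal F_\varepsilon,\mathcal F_0)$ has exact order $\varepsilon^2$.*

*Proof.* Fix $\bar z\in\mathcal F_0$. By (1) and Lemma 3.2(a), $d(z,\mathcal F_{\varepsilon'})\le C|\varepsilon-\varepsilon'|$ for small $\varepsilon,\varepsilon'$ and all $z\in\mathcal F_\varepsilon$ near $\bar z$. A finite cover of $\mathcal F_0$ gives the Lipschitz continuity.

Let $\eta>0$. We claim that $\bar z$ has a neighborhood $N_\eta$ such that, for small $|\varepsilon|$, for $\{\varepsilon_1,\varepsilon_2\}=\{0,\varepsilon\}$ and for $z\in\mathcal F_{\varepsilon_1}\cap N_\eta$,
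$$\big|d(z,\mathcal F_{\varepsilon_2})-d(\Psi\pi(z),T_{\varepsilon_2}(\bar z))\big|\le\eta|\varepsilon|.\tag{5}$$
Put $u=\pi(z)$ and $\tau_2=|\varepsilon_2|/2$. Both distances are $O(\tau)$. Since $\pi$ is Lipschitz and $\Psi$ is injective, each is attained at the image of some $u'\in M_{\tau_2}$ with $\|u'-u\|\le C\tau$, where $C$ does not depend on $\eta$. For every such $u'$, continuity of $\mathcal J\psi$ gives
$$\|\psi(u',\tau_2^2)-z-\Psi(u'-u)\|\le\eta|\varepsilon|$$
once $N_\eta$ and $|\varepsilon|$ are small. This proves (5).

The set $T_0$ is a cone, and $T_\varepsilon=|\varepsilon|T_1$ for $\varepsilon\ne0$. Covering $\mathcal F_0$ by finitely many sets $N_\eta$ shows that the upper limit of the quotient is at most $\varrho+\eta$. For the reverse inequality, apply (5) to $z=\psi(\tau u,\tau^2)$ with $u\in M_1$ fixed, and to $z=\psi(\tau u,0)$ with $u\in M_0$ fixed. The lower limit is then at least $\mathbb H(T_1(\bar z),T_0(\bar z))-\eta$. So the limit is $\varrho$, and it is finite by Lipschitz continuity.

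If $\beta\neq\emptyset$ at some $\bar z$, then $0$ belongs to $T_0(\bar z)$ but not to the closed set $T_1(\bar z)$, so $\varrho>0$. Otherwise $M_\tau=M_0$ at every point, and Lemma 3.2(a) gives $\mathbb H(\mathcal F_\varepsilon,\mathcal F_0)=O(\tau^2)$. The locally Lipschitz function $\langle G,H\rangle$ equals $\tau^2\|e\|^2$ on $\mathcal F_\varepsilon$ and $0$ on $\mathcal F_0$, which gives the matching lower bound. ∎

### 4.2. First-order expansion of the optimal value function

By Theorem 4.2, $\kappa$ is finite and Lipschitz continuous near $0$. Consider a sequence, with its index suppressed, such that
$$0\ne\varepsilon\to0,\qquad z\in S(\varepsilon),\qquad z\to\bar z.\tag{6}$$
Then $\bar z\in S(0)$. Estimates along (6) are meant for all sufficiently late terms, with constants independent of the term.

In the coordinates at $\bar z$, write $u=\pi(z)=(x,y,v)$, where
$$x=\tau s=\sum x_ic_i,\qquad y=\tau s^{-1}=\sum y_ic_i$$
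in a Jordan frame of $\mathbb U$. Let $A,B$ be the first two components of $\nabla_u\varphi(u,\tau^2)$, and define
$$\chi_i=x_i\langle A,c_i\rangle/\tau,\qquad\chi=\sum\chi_i=\langle A,s\rangle,\qquad\Delta=\kappa(\varepsilon)-\kappa(0)-2\tau\chi.$$
For $\lambda\ge\tau^{2/3}$ put
$$x^{[\lambda]}=\sum_{x_i>\lambda}x_ic_i,\qquad y^{[\lambda]}=\sum_{y_i>\lambda}y_ic_i,\qquad u^{[\lambda]}=(x^{[\lambda]},y^{[\lambda]},v).$$
Since $x_iy_i=\tau^2\le\lambda^2$, we have $u^{[\lambda]}\in M_0\cap N'$. Also $\|u-u^{[\lambda]}\|\le C\lambda$.

**Lemma 4.3.** *Along (6), $B=Q(s)A$ and*
$$|\chi_i|\le\frac{C\tau}{\max\{x_i,y_i\}},\qquad\chi_i\ge-C\tau^{1/3},\tag{7}$$
$$\varphi(u^{[\lambda]},0)-\kappa(0)=\Delta+O(\lambda^2)\qquad(\lambda\ge\tau^{2/3}).\tag{8}$$

*Proof.* The point $s$ locally minimizes $s'\mapsto\varphi((\tau s',\tau s'^{-1},v),\tau^2)$, so $B=Q(s)A$ by (J2). Consequently
$$\tau\chi_i=x_i\langle A,c_i\rangle=y_i\langle B,c_i\rangle.$$
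Since $A$ and $B$ are bounded, the first part of (7) follows.

It implies the second part when $\max\{x_i,y_i\}\ge\tau^{2/3}$. Otherwise, replace $(x_i,y_i)$ by $(x_i\exp t,\,y_i\exp(-t))$. The second derivative of $\varphi$ along this feasible curve is nonnegative at $t=0$. This gives $2\tau\chi_i+C\tau^{4/3}\ge0$.

Finally, (7) yields
$$\langle\nabla_u\varphi(u,\tau^2),u-u^{[\lambda]}\rangle=2\tau\chi-\sum_{\max\{x_i,y_i\}>\lambda}\tau\chi_i=2\tau\chi+O(\tau^2/\lambda).$$
Both $\tau^2/\lambda$ and $\tau^2$ are at most $\lambda^2$, so Taylor's formula gives (8). ∎

**Theorem 4.4.** *Under Assumption 4.1, the function $\omega$ attains its minimum $\omega_*$ on $S(0)$, and*
$$\kappa(\varepsilon)=\kappa(0)+\omega_*|\varepsilon|+o(|\varepsilon|).$$
*Every accumulation point $\bar z$ of solutions of $P_\varepsilon$, as $0\ne\varepsilon\to0$, lies in $S(0)$ and satisfies $\omega(\bar z)=\omega_*$.*

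*Proof.* Take any $\bar z\in S(0)$, and apply Lemma 2.2(c) in $\mathbb U$ to $(\bar a,\bar b)$ with $\delta=\tau^{2/3}$. The point $(\tau s_\delta,\tau s_\delta^{-1},0)\in M_\tau$ has norm $O(\tau^{2/3})$. Taylor's formula gives
$$\kappa(\varepsilon)\le\kappa(0)+2\tau\omega(\bar z)+C\tau^{4/3},\tag{9}$$
with $C$ depending on $\bar z$. So the upper limit of $(\kappa(\varepsilon)-\kappa(0))/|\varepsilon|$ is at most $\inf_{S(0)}\omega$.

Now take a sequence (6). The left side of (8) is nonnegative, so $\Delta\ge-C\tau^{4/3}$. Since $(A,B)\to(\bar a,\bar b)$, Lemma 2.3 gives $\liminf\chi\ge\omega(\bar z)$. The lower limit of the quotient along this sequence is therefore at least $\omega(\bar z)$. Hence $\omega(\bar z)=\inf_{S(0)}\omega$, and the quotient converges to this number. Every sequence of solutions has a convergent subsequence, so the theorem follows. ∎

### 4.3. Convergence rate of the solution mapping

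A rate requires a quantitative lower bound for $\chi$. The difficulty is that the ranks of $G$ and $H$ may vary on $S(0)$. One of our three estimates uses the following condition.

**(R)** Every $\bar z\in S(0)$ has a neighborhood in which, for each $z\in S(0)$ and each simple ideal $\mathbb V^j$, at least one of the following holds:
$$\operatorname{rank}G^j(z)=\operatorname{rank}G^j(\bar z),\qquad\operatorname{rank}H^j(z)=\operatorname{rank}H^j(\bar z),\qquad G^j(z)+H^j(z)\succ0\text{ in }\mathbb V^j.$$

By Lemma 3.2(c), all three can fail only if $G^j(\bar z)-H^j(\bar z)$ has at least three zero eigenvalues. Thus (R) always holds for products of half-lines and second-order cones. For any $\mathcal K$, it holds if $G$ or $H$ has constant rank on $S(0)$.

**Lemma 4.5.** *Along (6), let $\delta\to0$ satisfy $\delta\ge\tau^{2/3}$, $|\Delta|\le\delta^2$ and $d(z,S(0))\le C\delta$. Then*
$$\chi\ge\omega_*-C\delta^q,$$
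*where $q=1/4$ in general, $q=1/2$ under (R), and $q=1$ if $S(0)$ is finite.*

*Proof.* Let $z^*$ be a point of $S(0)$ nearest to $z$, and write $u^*=\pi(z^*)=(x^*,y^*,v^*)$. Let $a,b$ be the first two components of $\ell=\nabla_u\varphi(u^*,0)$. Then
$$\|u-u^*\|+\|A-a\|+\|B-b\|\le C\delta.\tag{10}$$
If $S(0)$ is finite, then $z^*=\bar z$ and $(a,b)=(\bar a,\bar b)$, so Lemma 2.3(b) proves the claim. For the other two cases we work in $\mathbb U$ and write $e$ for its unit.

*Step 1: consequences of optimality at $u^*$.* We have
$$\langle\ell,u'-u^*\rangle+C\|u'-u^*\|^2\ge0\qquad(u'\in M_0).\tag{11}$$
Inside $N'$ this follows from Taylor's formula. Outside $N'$ it holds because $\ell$ is bounded and $\|u'-u^*\|$ is bounded away from zero.

Let $c_+,c_0,c_-$ be the spectral idempotents of $x^*-y^*$ for its positive, zero and negative eigenvalues. We may add to $x^*$ any element of $\mathcal K\cap\mathbb U(c_++c_0)$, or rescale $x^*$, without leaving $M_0$. So (11) gives $Q(c_++c_0)a\succeq0$ and $\langle a,x^*\rangle=0$. By (J1), and by symmetry,
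$$Q(c_++c_0)a=Q(c_0)a=:a_0\succeq0,\qquad Q(c_0+c_-)b=Q(c_0)b=:b_0\succeq0.\tag{12}$$

Let $\dagger$ denote inversion of the nonzero eigenvalues. For $s'\succ0$ in $\mathbb U(c_0)$ and $t>0$,
$$\big(x^*+ts'+t^2(y^*)^\dagger,\ \ y^*+t(s')^\dagger+t^2(x^*)^\dagger,\ \ v^*\big)\in M_t.$$
Evaluate $\varphi(\cdot,t^2)$ at this point and let $t\downarrow0$ with $u^*$ and $s'$ fixed. Theorem 4.4 and (2) give $\omega_*\le\operatorname{Fid}(a_0,b_0)$. It remains to prove that $\chi\ge\operatorname{Fid}(a_0,b_0)-C\delta^q$.

*Step 2: the general case.* Put $\lambda=\sqrt\delta$ and $\zeta(t)=\min\{1,(2-|t|/\lambda)_+\}$. The elements $k=\zeta(x-y)=\sum k_ic_i$ and $k^*=\zeta(x^*-y^*)$ satisfy $\|k-k^*\|\le C\delta/\lambda=C\lambda$.

For a unit vector $d\succeq0$, form $u'\in M_0$ by adding $\lambda Q(k^*)d$ to $x^*$ and setting to zero the eigenvalues of $y^*$ that are at most $2\lambda$. Then (11) and (12) give $\langle Q(k^*)a,d\rangle\ge-C\lambda$. The same argument applies to $b$. So for some constant $C_1$,
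$$\tilde a:=Q(k^*)a+C_1\lambda e\succeq0,\qquad\tilde b:=Q(k^*)b+C_1\lambda e\succeq0.$$

By (10), $Q(k)A$ and $Q(k)B$ are within $C\lambda$ of $\tilde a$ and $\tilde b$. Since $Q(k)$ commutes with $Q(s)$, Lemma 2.3(a) gives
$$\sum k_i^2\chi_i\ge\operatorname{Fid}(\tilde a,\tilde b)-C\sqrt\lambda.$$
If $k_i\ne1$, then $\max\{x_i,y_i\}>\lambda$. So by (7) the left side is $\chi+O(\tau/\lambda)=\chi+O(\delta)$.

By (12), $\tilde a$ has no Peirce component between $c_+$ and $c_0$. Hence
$$\tilde a+Q(c_-)\tilde a=Q(c_0+c_-)\tilde a+Q(c_++c_-)\tilde a\succeq Q(c_0+c_-)\tilde a.$$
Also $Q(c_-)\tilde b=C_1\lambda c_-$, so $\langle Q(c_-)\tilde a,\tilde b\rangle\le C\lambda$. Lemma 2.2(a) and (b) now give
$$\begin{aligned}\operatorname{Fid}(\tilde a,\tilde b)+C\sqrt\lambda&\ge\operatorname{Fid}(Q(c_0+c_-)\tilde a,\tilde b)=\operatorname{Fid}(\tilde a,Q(c_0+c_-)\tilde b)\\&\ge\operatorname{Fid}(\tilde a,b_0)=\operatorname{Fid}(Q(c_0)\tilde a,b_0)\ge\operatorname{Fid}(a_0,b_0).\end{aligned}$$
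Since $\sqrt\lambda=\delta^{1/4}$, the general case is proved.

*Step 3: the case (R).* Both $\chi$ and $\operatorname{Fid}(a_0,b_0)$ are sums over the blocks $\mathbb U\cap\mathbb V^j$. We treat one block, dropping the index $j$ and writing $e$ for its unit. By (R) and Lemma 3.2(c), in this block $x^*=0$, or $y^*=0$, or $c_0=0$.

If $c_0=0$, the fidelity vanishes, and (7) suffices because $\tau^{1/3}\le\sqrt\delta$. By symmetry we may therefore assume $y^*=0$. Then $a=a_0\succeq0$. After multiplying $\delta$ by a constant, we may also assume $y_i\le\delta$ throughout the block.

By (8), (10) and Taylor's formula, $\langle\ell,u^{[\delta]}-u^*\rangle\le C\delta^2$. Since $M_0$ is a product, (11) shows that the variables outside our block contribute at least $-C\delta^2$ to this inner product. Thus
$$\langle a,x^{[\delta]}\rangle\le C\delta^2.\tag{13}$$

Let $\lambda\ge\delta$, and let $d\succeq0$ be a unit vector in the block with $\langle d,x^{[\lambda]}\rangle=0$. Apply (11) with this block of $u^*$ replaced by $(x^{[\lambda]},\lambda d)$. Using (13), we get $\langle b,d\rangle\ge-C_2\lambda$ for a constant $C_2$. Put $J=\{i:x_i>\delta\}$ and $c=\sum_{i\notin J}c_i$. The choices $\lambda=\delta$ and $\lambda=x_i$ give
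$$Q(c)b+C_2\delta c\succeq0,\qquad Q(c+c_i)b+C_2x_i(c+c_i)\succeq0\quad(i\in J).$$

Apply $Q(t^{1/2}c+t^{-1/2}c_i)$ with $t=\delta/(rx_i)\le1/r$ to the second inequality. By (J1) and the first inequality,
$$\frac1r\big(Q(c)b+2C_2\delta c\big)+\sum_{m\notin J}b_{im}+C\frac{x_i}\delta c_i\succeq0\qquad(i\in J).$$
Sum these at most $r$ inequalities and add $Q(e-c)b+C(e-c)\succeq0$. Since $e-c\preceq x^{[\delta]}/\delta$, there is a constant $C_3$ with
$$\hat b:=b+2C_2\delta c+C_3x^{[\delta]}/\delta\succeq0.$$

We have $Q(c_0)\hat b\succeq b_0$ and $a=Q(c_0)a$. Restrict the infimum in (2) to elements $s'+\sum_{i\in J}t_ic_i$ with $s'\in\mathbb U(c)$. This gives
$$\operatorname{Fid}(a_0,b_0)\le\operatorname{Fid}(a,\hat b)\le\operatorname{Fid}(Q(c)a,Q(c)\hat b)+\sum_{i\in J}\sqrt{\langle a,c_i\rangle\langle\hat b,c_i\rangle}.$$
For $i\in J$ we have $\langle a,c_i\rangle\le C\delta^2/x_i$ by (13), and $\langle\hat b,c_i\rangle\le Cx_i/\delta$. So the last sum is $O(\sqrt\delta)$.

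Finally, $Q(c)A$ and $Q(c)B$ are within $C\delta$ of the bounded elements $Q(c)a$ and $Q(c)\hat b$. Lemma 2.3(a) gives
$$\operatorname{Fid}(Q(c)a,Q(c)\hat b)\le\sum_{i\notin J}\chi_i+C\sqrt\delta.$$
For $i\in J$, (7) gives $|\chi_i|\le C\tau/\delta\le C\sqrt\delta$. This completes the proof. ∎

**Theorem 4.6.** *Let Assumption 4.1 hold. Suppose that for some $p\ge2$ and $\gamma>0$,*
$$f(z)\ge\kappa(0)+\gamma\,d(z,S(0))^p\qquad\text{for all }z\in\mathcal F_0\text{ near }S(0).\tag{14}$$
*Then, as $\varepsilon\to0$,*
$$\sup_{z\in S(\varepsilon)}d(z,S(0))=O(|\varepsilon|^\theta),\qquad\kappa(\varepsilon)=\kappa(0)+\omega_*|\varepsilon|+O(|\varepsilon|^{p\theta}),$$
*where*

*(a) $\theta=4/(4p-1)$ in general;*

*(b) $\theta=2/(2p-1)$ if (R) holds;*

*(c) $\theta=\min\{4/(3p),1/(p-1)\}$ if $S(0)$ is finite.*

*Proof.* By compactness it suffices to prove the estimates along each sequence (6). In all three cases, $\theta=\min\{4/(3p),1/(p-q)\}$ with $q$ as in Lemma 4.5. By (8), and by (9) at a minimizer of $\omega$,
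$$-C\tau^{4/3}\le\Delta\le2\tau(\omega_*-\chi)+C\tau^{4/3}.\tag{15}$$

Put $\delta=(|\Delta|+\tau^{4/3})^{1/p}$. By (7), $\chi$ is bounded, so $\delta\to0$. Since $p\ge2$, we have $|\Delta|\le\delta^2$ and $\tau^{2/3}\le\delta$.

For $\lambda=\tau^{2/3}$, the point $\psi(u^{[\lambda]},0)\in\mathcal F_0$ is within $C\lambda$ of $z$. By (8) its objective value is at most $\kappa(0)+C\delta^p$. So (14) gives $d(z,S(0))\le C\delta$.

Lemma 4.5 and (15) now yield
$$\delta^p\le C\tau\delta^q+C\tau^{4/3}.$$
Hence $\delta\le C\tau^\theta$, which proves the first estimate. Moreover,
$$-C\tau^{4/3}-C\tau^{1+q\theta}\le\Delta+2\tau(\chi-\omega_*)\le C\tau^{4/3}.$$
The middle term is $\kappa(\varepsilon)-\kappa(0)-\omega_*|\varepsilon|$, and $p\theta\le\min\{4/3,1+q\theta\}$. This proves the second estimate. ∎

### 4.4. Sharpness of the exponents

The following examples are MPCCs with constraints $0\le x\perp y\ge0$, and every variable is restricted to $[-1/4,1/4]$. Each satisfies (14) with the given $p$. In Examples 2–4 the active gradients are, up to sign, distinct coordinate vectors, so Assumption 4.1 holds.

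**Example 2.** Let $p\ge2$ and $f=|w|^p+(1+w)(x+y)$. Then $S(0)=\{0\}$. The solution of $P_\varepsilon$ is $x=y=\tau$, $w=-(2\tau/p)^{1/(p-1)}$. So the exponent in (c) cannot exceed $1/(p-1)$.

**Example 3.** Let $p\ge2$ and
$$f=x+|w|^p+y^2m(y^2+w^2),\qquad m(t)=1+1/\log t,\quad m(0)=1.$$
On $[0,1/8]$ the function $m$ is decreasing and exceeds $1/2$. The derivatives of $y^2/\log(y^2+w^2)$ up to order two tend to zero at the origin. So $f$ is $C^2$ near the box, and we extend it to $\mathbb R^3$ by a cutoff. Again $S(0)=\{0\}$.

For constant $m>0$, $\min_{y>0}(\tau^2/y+my^2)=c\,m^{1/3}\tau^{4/3}$ with $c=3\cdot2^{-2/3}$. Suppose that solutions of $P_\varepsilon$ had norm at most $\tau^\theta$ for some $\theta>4/(3p)$ and all small $\tau$. Choose $\theta'\in(4/(3p),\theta)$, put $\Lambda=|\log\tau|$, and compare with the choice $w=\tau^{\theta'}$. We obtain
$$c\tau^{4/3}\Big(1-\frac1{2\theta\Lambda}\Big)^{1/3}\le\kappa(\varepsilon)\le c\tau^{4/3}\Big(1-\frac1{2\theta'\Lambda}\Big)^{1/3}+\tau^{p\theta'}.$$
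This is impossible because $\tau^{p\theta'}=o(\tau^{4/3}/\Lambda)$. Together with Example 2, this shows that the distance exponent in (c) is best possible for every $p\ge2$. It also settles (b) for $p=2$.

**Example 4.** Let $p>2$, take two complementary pairs, impose $w_2\ge0$, and let
$$f=|w_2-w_1^2|^p+(1-w_1)(x_1+y_1)+w_2x_2+y_2+x_2^2.$$
Then $S(0)=\{x=y=0,\ w_2=w_1^2\}$. On $\mathcal F_\varepsilon$,
$$f\ge2\tau(1-w_1+\sqrt{w_2})\ge2\tau-2\tau|w_2-w_1^2|^{1/2}.$$
The point with $w=(\tau^{1/(2p-1)},0)$, $x_1=y_1=\tau$, $x_2=\tau^{2/3}$ and $y_2=\tau^{4/3}$ has value $2\tau-\tau^{2p/(2p-1)}+2\tau^{4/3}$. For small $\tau$, every solution of $P_\varepsilon$ therefore satisfies $|w_2-w_1^2|\ge\tau^{2/(2p-1)}/16$. So the distance exponent in (b) is best possible.

**Example 5.** Let $p\ge2$ and $f=w_2+2(x+y)$, with the further constraints $w_2\ge\pm(|w_1|^p-x)$. The MPCC Mangasarian–Fromovitz condition holds, but MPCC-LICQ fails at the unique solution $0$. The solutions of $P_\varepsilon$ have $x=y=\tau$, $w_2=0$ and $|w_1|=\tau^{1/p}$. Thus the exponent $1/p$ cannot be improved under this weaker constraint qualification.

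## 5. Conclusion

Under the assumptions of [14], the two $O(|\varepsilon|)$ estimates for the smoothing problem are sharpened to first-order expansions, and the possible limits of solutions are confined to the solutions of least fidelity. With growth of order $p\ge2$, the Hölder exponent of the solution mapping always exceeds $1/p$. We have found its best value for finite solution sets and under condition (R), which covers MPCC and SOCMPCC.

Without (R), our results place the best exponent between $4/(4p-1)$ and $2/(2p-1)$. We have not determined it in that case.
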